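# Trimmed Calibration Yields Near-Minimax Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we must solve a linear optimization problem, such as max-weight matching, from predictions of the weights. The true weights are adversarial, and only the law of the prediction error is available. Mahdian, Mao and Wang gave a constant approximation to the minimax regret for picking one item under independent errors. We determine what is achievable for general problems and general errors.

Our method calibrates the predictor on a single protected set of typical errors and then calls the standard optimizer once. For every linear problem in dimension $m$ and every error law, with no independence or moment assumption, its regret is within $O(\log m)$ of that of the best decision rule. The correction is learned from polynomially many samples and serves all problems at once. The factor is optimal among rules that access the problem through at most $e^{\sqrt m}$ optimizer calls. For matroid bases with independent errors, we obtain a constant factor.

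## 1 Introduction

Combinatorial solvers are often run on estimated inputs. The solver then favors solutions whose weights happen to be overestimated, an effect known as the optimizer's curse (Smith and Winkler, 2006). With a prior on the weights, the remedy is to optimize the posterior mean. In many applications, however, the errors of a predictor can be measured, while no reliable prior on the next instance is available.

Mahdian, Mao and Wang (2023) model this situation as follows. An adversary fixes values $y\in\mathbb R^m$, and we observe $\gamma=y+\xi$, where the error $\xi$ has a known law. We then pick one of the $m$ items. A rule is judged by its worst-case expected regret, which is compared with that of the best rule for the same error law. They give a simple constant approximation when the coordinates of $\xi$ are independent.

They also observe that unbiasedness is not enough. For an example, take one option of known value $0$ and one of unknown value $y$. Let the error take values in $[0,L]$, with $\mathbb P(\xi>s)=1/(1+s)$ for $0\le s<L$. Its mean is $k=\ln(1+L)$. The rule that takes the second option when $\gamma>0$ has regret at most $1$. In contrast, if $k>2$ and $y=k/2$, the unbiased prediction $\gamma-k$ is negative at least half of the time. Trusting it costs at least $k/4$, which is unbounded as $L$ grows.

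Their theorem leaves the general case open. Given an arbitrary linear problem and an arbitrary error law, how close to the minimax regret can we get with an ordinary solver? We know of no earlier guarantee of this kind for matchings, for spanning trees, or for a single item under correlated errors.

### 1.1 Our Results

We show that the answer is $\Theta(\log m)$.

- **Upper bound (Theorem 3.3).** From $\mathrm{poly}(m)$ sampled errors, we compute an offset $t\in\mathbb R^m$ in polynomial time. Optimizing over $\gamma-t$ is then $O(\log m)$-competitive with the best decision rule, simultaneously for every feasible set. The errors may be correlated and need not have a mean.
- **Lower bounds (Theorems 5.2 and 5.3).** For bipartite perfect matching, every offset can be forced to lose a factor $\Omega(\log m)$. For general feasible sets, so can every black-box rule that makes at most $e^{\sqrt m}$ solver calls. Both bounds hold with independent, bounded errors.

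We adopt the goal of Colini Baldeschi et al. (2025) and state our analysis in their terms. They keep the optimizer fixed and repair the predictor until it passes two kinds of tests. It must be unbiased on the solutions of the benchmark, and on the solution that the optimizer itself selects. Their guarantee is additive, holds under a distribution on instances, and concerns a finite class of rules. We need a multiplicative guarantee, for every instance, against all rules.

Two new facts make this possible. First, it suffices to pass the tests on *one half of the errors*, whatever happens on the other half (Theorem 3.2). Second, on a well-chosen half, the benchmark tests already imply the self-consistency test, up to $O(\log m)$ times the minimax regret (Lemma 3.4). Thus we never have to compute the best rule, or even its regret.

**Matroids.** For the bases of any matroid and independent errors, subtracting coordinatewise medians is $O(1)$-competitive (Theorem 4.1). The problem of Mahdian, Mao and Wang is the case of rank one.

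### 1.2 Related Work

Multicalibration is due to Hébert-Johnson et al. (2018). Calibration tests indexed by decisions appear in Zhao et al. (2021) and Gopalan et al. (2023). The goal of one predictor for many downstream tasks is that of omniprediction (Gopalan et al., 2022). The particular pair of tests that we use to state our analysis comes from Colini Baldeschi et al. (2025). All of these works draw the true outcomes from a distribution.

The closest earlier result is that of Mahdian, Mao and Wang (2023), from whom we take the model and the use of offsets. Azizzadenesheli et al. (2023) study the selection of one item when rewards are random. Minimax regret is also a standard criterion in treatment choice (Manski, 2004; Stoye, 2009).

Several of our tools have familiar origins. Lemma 3.1 is a two-point argument in the style of Le Cam. The logarithm in Lemma 3.4 is analogous to the one in the triangle inequality for weak $L^1$ (Stein and Weiss, 1969). Trimming with ellipsoids is related to the outlier removal of Dunagan and Vempala (2004). The matroid proof borrows the ex-ante view of posted prices (Chawla et al., 2010) and a span estimate from contention resolution (Chekuri et al., 2014). Hiding part of a convex body from an oracle is a classical device (Elekes, 1986).

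## 2 Preliminaries

**The model.** A problem is a nonempty compact convex set $K\subset\mathbb R^m$. For a combinatorial problem, $K$ is the convex hull of the feasible solutions, and its points represent randomized choices. Define
$$h(y)=\max_{x\in K}\langle x,y\rangle,\qquad \ell(y,x)=h(y)-\langle x,y\rangle .$$
An *optimizer* is a measurable map $c^\star:\mathbb R^m\to K$ with $\ell(y,c^\star(y))=0$ for all $y$.

The prediction is $\gamma=y+\xi$, where $\xi\sim\mathcal D$ and $\mathcal D$ is any Borel probability measure on $\mathbb R^m$. A *decision rule* is a measurable map $c:\mathbb R^m\to K$. Randomization adds nothing, since a random point of $K$ can be replaced by its mean. We set
$$\mathrm{Reg}(c)=\sup_{y\in\mathbb R^m}\mathbb E\,\ell\big(y,c(y+\xi)\big),\qquad \mathrm{OPT}=\inf_c\mathrm{Reg}(c).$$
The infimum ranges over all rules, which may depend on $K$ and $\mathcal D$ and need not be efficient. For $t\in\mathbb R^m$, the *offset rule* is $c_t(\gamma)=c^\star(\gamma-t)$.

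Translating $K$ does not change regrets, so in Sections 2 and 3 we assume $0\in K$. We use the seminorm
$$\|z\|_K=h(z)+h(-z)=\max_{x\in K-K}\langle x,z\rangle$$
and write $\mathrm{diam}_K$ for diameters in it. Note that $|\langle x,z\rangle|\le\|z\|_K$ for $x\in K$. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

Our upper bounds are trivial if $\mathrm{OPT}=\infty$. Otherwise, $R$ denotes an arbitrary real number larger than $\mathrm{OPT}$, and we let $R\downarrow\mathrm{OPT}$ at the end.

**Multicalibration.** We adapt the tests of Colini Baldeschi et al. (2025). We require them for every $y$, but only conditionally on a protected set of errors.

**Definition 2.1.** A *protected set* is a bounded Borel set $B\subset\mathbb R^m$ with $\mathcal D(B)\ge 1/2$. The predictor $\hat\gamma=\gamma-t$ is *$(B,\alpha)$-multicalibrated* for $K$ if, for all $y\in\mathbb R^m$ and $x\in K$,
$$\big|\mathbb E[\langle x,\hat\gamma-y\rangle\mid \xi\in B]\big|\le\alpha, \tag{1}$$
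$$\big|\mathbb E[\langle c^\star(\hat\gamma),\hat\gamma-y\rangle\mid \xi\in B]\big|\le\alpha. \tag{2}$$
We call (1) the benchmark tests and (2) the self-consistency test.

**Uniform convergence.** We use the Vapnik–Chervonenkis theorem in its sharp form (Talagrand, 1994). Given $N$ independent samples from any law on $\mathbb R^m$, with probability $1-\delta$ the empirical and true measures of every halfspace differ by $O\big(\sqrt{(m+\log(1/\delta))/N}\big)$. All constants hidden in our asymptotic notation are absolute.

## 3 Optimizing with Multicalibrated Predictions

We first show that multicalibration makes the standard optimizer competitive. We then show how to achieve it.

### 3.1 Optimization Guarantees

For $a,b\in\mathbb R^m$, let
$$J(a,b)=h(a)+h(b)-h(a+b)=\min_{x\in K}\big[\ell(a,x)+\ell(b,x)\big]\ge0 .$$
This is the least total regret of using one solution for both weight vectors. The following lemma is the only property of $\mathrm{OPT}$ used in this section.

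**Lemma 3.1.** If $\xi,\xi'\sim\mathcal D$ are independent, then $\mathbb E\,J(u+\xi,u+\xi')\le2\,\mathrm{OPT}$ for every $u\in\mathbb R^m$.

*Proof.* Fix a rule $c$ and let $x=c(u+\xi+\xi')$. Conditionally on $\xi'$, this is the output of $c$ for true weights $u+\xi'$ and error $\xi$. Hence $\mathbb E\,\ell(u+\xi',x)\le\mathrm{Reg}(c)$. Exchanging the two errors gives $\mathbb E\,\ell(u+\xi,x)\le\mathrm{Reg}(c)$. Add the two inequalities and take the infimum over $c$. All integrands are nonnegative, so no moment assumption is needed. ∎

**Theorem 3.2.** If $B$ is a protected set and $\gamma-t$ is $(B,\alpha)$-multicalibrated for $K$, then
$$\mathrm{Reg}(c_t)\le 8\,\mathrm{OPT}+4\alpha .$$

*Proof.* Let $\zeta=\xi-t$. Let $\eta$ be independent of $\zeta$ and distributed as $\xi-t$ conditioned on $\xi\in B$. For every $v\in\mathbb R^m$, tests (1) and (2) give, respectively,
$$\mathbb E\,h(v+\eta)\ge\mathbb E\langle c^\star(v),v+\eta\rangle\ge h(v)-\alpha, \tag{3}$$
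$$\mathbb E\,h(v+\eta)=\mathbb E\langle c^\star(v+\eta),v\rangle+\mathbb E\langle c^\star(v+\eta),\eta\rangle\le h(v)+\alpha. \tag{4}$$

Fix $y$, and put $u=y/2$ and $\hat x=c^\star(y+\zeta)$. Then
$$\langle\hat x,y\rangle=2\langle\hat x,y+\zeta\rangle-\langle\hat x,y+2\zeta\rangle\ge2h(y+\zeta)-h(y+2\zeta).$$
Since $h$ is positively homogeneous,
$$\ell(y,\hat x)\le h(y)+h(y+2\zeta)-2h(y+\zeta)=2J(u,u+\zeta).$$
Now apply (3) at $v=u$ and (4) at $v=2u+\zeta$. For every value of $\zeta$, this gives
$$J(u,u+\zeta)\le\mathbb E_\eta\,J(u+\eta,u+\zeta)+2\alpha .$$
Finally, $J\ge0$ and $\mathcal D(B)\ge1/2$, so Lemma 3.1 at the point $u-t$ yields $\mathbb E\,J(u+\eta,u+\zeta)\le4\,\mathrm{OPT}$. The claim follows by combining these bounds. ∎

### 3.2 Trimming Algorithm

The benchmark tests hold when $t$ is close to the mean error on $B$. For the self-consistency test, $B$ must also exclude extreme errors. Since we do not know $K$, we need a notion of "extreme" that does not refer to a norm. Algorithm 1 keeps an error if most batches of samples can express it as an affine combination with small coefficients. Below, $C$ is a sufficiently large absolute constant.

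> **Algorithm 1** TrimmedCalibration$(\delta)$
>
> 1. Set $b=16(m+1)$, $T=\lceil Cm(m+\log(1/\delta))\rceil$ and $N=\lceil Cm^5(m+\log(1/\delta))\rceil$.
> 2. For $j=1,\dots,T$, draw $\xi_{j1},\dots,\xi_{jb}\sim\mathcal D$ and define
> $$E_j=\Big\{\sum_{i=1}^b\lambda_i\xi_{ji}\ :\ \sum_i\lambda_i=1,\ \|\lambda\|_2\le1\Big\}.$$
> 3. Let $B$ be the set of points that lie in more than $T/2$ of the sets $E_j$.
> 4. Draw $N$ fresh errors. Return the average $t$ of those in $B$, or $0$ if there are none.

Membership in $E_j$ is decided by finding the least-norm solution of a linear system. The algorithm therefore uses polynomially many arithmetic operations, and it never calls the optimizer.

### 3.3 Analysis of Algorithm 1

**Theorem 3.3.** Fix any law $\mathcal D$ on $\mathbb R^m$ and any $\delta\in(0,1/2)$. Algorithm 1 uses $O(m^5(m+\log(1/\delta)))$ samples. With probability at least $1-\delta$, the set $B$ is protected, and the following hold simultaneously for every problem $K$ and every optimizer:

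- the predictor $\gamma-t$ is $(B,\alpha)$-multicalibrated with $\alpha=O(\log 2m)\cdot\mathrm{OPT}$;
- $\mathrm{Reg}(c_t)=O(\log 2m)\cdot\mathrm{OPT}$.

We need two lemmas. The first bounds how much an optimizer can gain from centered errors.

**Lemma 3.4.** Let $B$ be a protected set with $\mathrm{diam}_K(B)\le\Delta$. Let $\mu=\mathbb E[\xi\mid\xi\in B]$, and let $\eta$ be distributed as $\xi-\mu$ conditioned on $\xi\in B$. Then
$$\mathbb E\,h(\eta)\le13R\log_2(2+m\Delta/R)\qquad\text{and}\qquad\mathbb E\|\eta\|_K\le2m\,\mathbb E\,h(\eta).$$

*Proof.* Restrict Lemma 3.1 to the event that both errors lie in $B$, which has probability at least $1/4$. For an independent copy $\eta'$ and every $u$, we get $\mathbb E\,J(u+\eta,u+\eta')\le8R$. Equivalently,
$$\mathbb E\,h(u+\eta)-\mathbb E\,h\Big(u+\frac{\eta+\eta'}2\Big)\le4R .$$
Applying this at $nu$ and dividing by $n$ gives
$$\mathbb E\,h\Big(u+\frac\eta n\Big)-\mathbb E\,h\Big(u+\frac{\eta+\eta'}{2n}\Big)\le\frac{4R}n. \tag{5}$$

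Let $\bar\eta_n$ be the average of $n$ independent copies of $\eta$. We turn $\bar\eta_n$ into $\bar\eta_{2n}$ by replacing each summand $\eta_i/n$, one at a time, with $(\eta_i+\eta_i')/(2n)$. Conditionally on the other summands, each replacement is covered by (5). Thus $\mathbb E\,h(\bar\eta_n)-\mathbb E\,h(\bar\eta_{2n})\le4R$, and for every integer $j\ge0$,
$$\mathbb E\,h(\eta)\le4jR+\mathbb E\,h(\bar\eta_{2^j}). \tag{6}$$

Choose $x_1,\dots,x_d\in K-K$ maximizing the absolute determinant in the span of $K-K$, where $d\le m$ is the dimension of that span. This is a barycentric spanner (Awerbuch and Kleinberg, 2004): by Cramer's rule, every point of $K-K$ is a combination of the $x_i$ with coefficients in $[-1,1]$. Hence
$$h(z)\le\|z\|_K\le\sum_{i=1}^d|\langle x_i,z\rangle|. \tag{7}$$
Each $\langle x_i,\eta\rangle$ has mean zero and absolute value at most $\Delta$. So (7) gives $\mathbb E\,h(\bar\eta_n)\le m\Delta/\sqrt n$. For $j=\lceil2\log_2(2+m\Delta/R)\rceil$, the last term of (6) is at most $R$. This proves the first claim.

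For the second claim, take $x,x'\in K$. Since $\eta$ is centered,
$$\mathbb E\,h(\eta)\ge\mathbb E\max\{\langle x,\eta\rangle,\langle x',\eta\rangle\}=\tfrac12\,\mathbb E|\langle x-x',\eta\rangle| .$$
Apply this to each term of (7). ∎

The bound depends only logarithmically on the diameter. We can therefore use it repeatedly to shrink the diameter itself.

**Lemma 3.5.** For every $\beta\in(0,1/2]$ there is a Borel set $S$ with $\mathcal D(S)\ge1-\beta$ and
$$\mathrm{diam}_K(S)\le\Delta_\beta:=C_0\,\frac m\beta\log\Big(\frac{2m}\beta\Big)R,$$
where $C_0$ is an absolute constant.

*Proof.* Let $B$ be a protected set of diameter at most $\Delta$, with conditional mean $\mu$. The set $B'=\{z\in B:\|z-\mu\|_K\le\Delta/4\}$ has diameter at most $\Delta/2$. By Lemma 3.4 and Markov's inequality,
$$\mathcal D(B\setminus B')\le104\,m\,\frac R\Delta\log_2(2+m\Delta/R).$$

Start from a Euclidean ball of measure at least $1-\beta/2$. Its $K$-diameter is at most $2^i\Delta_\beta$ for some integer $i\ge0$. Apply the halving step $i$ times. The total measure removed is at most
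$$104\,m\frac R{\Delta_\beta}\sum_{j\ge1}2^{-j}\big(j+\log_2(2+m\Delta_\beta/R)\big)\le312\,m\frac R{\Delta_\beta}\log_2(2+m\Delta_\beta/R).$$
This is at most $\beta/2$ if $C_0$ is large enough. By induction, every intermediate set has measure at least $1-\beta\ge1/2$, so each step is legitimate. ∎

*Proof of Theorem 3.3.* We establish three properties, each on an event of probability at least $1-\delta/3$. None of these events depends on $K$ or $R$.

*The set $B$ is protected.* Take any points $z_0,\dots,z_b\in\mathbb R^m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{b+1}$ onto
$$\Big\{\lambda:\ \sum_i\lambda_i=0,\ \sum_i\lambda_iz_i=0\Big\}.$$
This subspace has codimension at most $m+1$, so $\sum_i(1-\Pi_{ii})\le m+1$. Thus all but at most $2(m+1)$ indices have $\Pi_{ii}\ge1/2$. For such an index,
$$z_i=\sum_{j\ne i}\Big(-\frac{\Pi_{ji}}{\Pi_{ii}}\Big)z_j .$$
These coefficients sum to $1$, and their squares sum to $(\Pi_{ii}-\Pi_{ii}^2)/\Pi_{ii}^2\le1$.

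Apply this to a batch together with one fresh error. By exchangeability,
$$\mathbb E[1-\mathcal D(E_j)]\le\frac{2(m+1)}{b+1}\le\frac18 .$$
By Hoeffding's inequality, the average of $1-\mathcal D(E_j)$ over $j$ is at most $1/4$, except with probability $e^{-T/32}$. Markov's inequality then gives $\mathcal D(B)\ge1/2$. The set $B$ is compact because each $E_j$ is.

*The set $B$ has small diameter.* Put $\beta=1/(8b)$. By uniform convergence, the $Tb$ samples of Step 2 estimate the measure of every halfspace within $\beta$.

Fix $K$ and $x\in K-K$. By Lemma 3.5, there is a closed interval $I$ of length $\Delta_\beta$ with $\mathbb P(\langle x,\xi\rangle\notin I)\le\beta$. At most $3\beta Tb<T/2$ samples project outside $I$. So every $z\in B$ lies in some $E_j$ whose whole batch projects into $I$. The coefficients representing $z$ sum to $1$ and have $\|\lambda\|_1\le\sqrt b$. Hence $\langle x,z\rangle$ is within $\sqrt b\,\Delta_\beta/2$ of the midpoint of $I$. As $x$ was arbitrary,
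$$\mathrm{diam}_K(B)\le\Delta:=\sqrt b\,\Delta_\beta=O(m^{5/2}\log 2m)\,R. \tag{8}$$

*The offset is accurate.* Condition on a protected $B$, and let $\mu=\mathbb E[\xi\mid\xi\in B]$. Except with probability $e^{-N/8}$, Step 4 keeps at least $N/4$ samples. Given their number, they are independent draws from $\mathcal D$ conditioned on $B$. By uniform convergence, they estimate the conditional measure of every halfspace within $m^{-5/2}$.

For $x\in K-K$, the projection of $B$ lies in an interval of length $\Delta$. Integrating the difference of the two distribution functions over this interval gives $|\langle x,t-\mu\rangle|\le m^{-5/2}\Delta$. Therefore
$$\|t-\mu\|_K\le\alpha_0:=m^{-5/2}\Delta=O(\log 2m)\,R .$$

It remains to check the tests. The expectation in (1) equals $\langle x,\mu-t\rangle$, so (1) holds with $\alpha_0$. For (2), Lemma 3.4 and (8) give
$$\mathbb E[\langle c^\star(\hat\gamma),\xi-t\rangle\mid\xi\in B]\le\mathbb E[h(\xi-\mu)\mid\xi\in B]+\alpha_0=O(\log 2m)\,R .$$
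In the other direction,
$$\langle c^\star(\hat\gamma),\hat\gamma-y\rangle\ge h(\hat\gamma)-h(y)\ge\langle c^\star(y),\hat\gamma-y\rangle,$$
so the same expectation is at least $-\alpha_0$. Let $R\downarrow\mathrm{OPT}$ and apply Theorem 3.2. ∎

**Discussion of the sample complexity.** We have not optimized the exponent of $m$. The sample size does not depend on the range of the errors, on their moments, or on the number of feasible solutions. Each sample is the difference between a past prediction and the corresponding true weights, so $\mathcal D$ need not be known.

## 4 Other Models

Under additional structure, the logarithm disappears.

**Gaussian errors.** Let $\xi$ be a centered Gaussian with any covariance. Lemma 3.1 at $u=0$ reads $(2-\sqrt2)\,\mathbb E\,h(\xi)\le2\,\mathrm{OPT}$. Also $\ell(y,c^\star(\gamma))\le\langle c^\star(\gamma)-c^\star(y),\xi\rangle$, whose mean is at most $\mathbb E\,h(\xi)$. So the unmodified optimizer is $(2+\sqrt2)$-competitive for every $K$.

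**Max-weight base.** Let $K$ be the base polytope of a matroid on $[m]$, and let $c^\star$ return bases. This includes picking the best item, a best set of given size, and a best spanning tree.

**Theorem 4.1.** Let $\xi$ have independent coordinates. Suppose that $\zeta=\xi-t$ satisfies $\mathbb P(\zeta_e\le0)\ge1/3$ and $\mathbb P(\zeta_e\ge0)\ge1/3$ for every $e$. Then $\mathrm{Reg}(c_t)=O(1)\cdot\mathrm{OPT}$ for every matroid.

By Hoeffding's inequality, the coordinatewise median of $O(\log(2m/\delta))$ samples is such a $t$ with probability $1-\delta$. Write $G_e(v)=\mathbb P(\zeta_e\ge v)$. We first prove a lower bound on $\mathrm{OPT}$, and then match it for errors of one sign.

**Lemma 4.2.** Let $A$ be a base. Let $q\ge0$ satisfy $\sum_{e\in S}q_e\le\mathrm{rank}(S)$ for all $S$, and put
$$r_e=\sup_{v>0}v\min\{q_e,G_e(v)\}.$$
Then $\sum_{e\notin A}r_e\le1152R$.

*Proof.* We construct a prior on $y$. Take a set $F$ disjoint from $A$. For each $e\in F$, take $v_e>0$, an interval $I_e\subseteq[v_e,\infty)$, and $0<p_e\le\mathbb P(\zeta_e\in I_e)$. Note that $p_e\le2/3$.

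Independently, declare each $e\in F$ *high* with probability $p_e$ and *low* otherwise. Let $y_e+v_e/2$ be an independent copy of $\zeta_e$, conditioned on $I_e$ if $e$ is high and on $(-\infty,0]$ if $e$ is low. Set $y_e=0$ outside $F$.

Consider the events "$e$ is high and $\zeta_e\le0$" and "$e$ is low and $\zeta_e\in I_e$". Each has probability at least $p_e/3$, and the prediction vector has the same conditional law under both. On the first event $y_e\ge v_e/2$, and on the second $y_e\le-v_e/2$. Hence the output $x$ of any rule satisfies $\mathbb E[y_e^+-x_ey_e]\ge p_ev_e/6$. It follows that
$$R\ge\frac16\sum_{e\in F}p_ev_e-\mathbb E\Big[\sum_ey_e^+-h(y)\Big]. \tag{9}$$

Every independent set extends to a base using elements of $A$, which have weight zero. Thus $h(y)$ is the maximum weight of an independent set. By the greedy algorithm,
$$h(y)=\int_0^\infty\mathrm{rank}(X_s)\,ds,\qquad X_s=\{e:y_e>s\}.$$

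First let $F=\{e\}$, where $e\notin A$ and $q_e>0$. Such an element is not a loop, so the bracket in (9) vanishes. Taking $I_e=[v,\infty)$ shows that $vG_e(v)\le6R$. In particular, $r_e$ is finite for all $e\notin A$.

Now let $F=\{e\notin A:r_e>0\}$. Choose $v_e$ so that $s_e=\min\{q_e,G_e(v_e)\}$ satisfies $v_es_e\ge r_e/2$. Then
$$4v_e\min\{q_e,G_e(4v_e)\}\le r_e\le2v_es_e,$$
which forces $G_e(4v_e)\le s_e/2$. So $I_e=[v_e,4v_e)$ has probability at least $s_e/2$, and we may set $p_e=s_e/48$.

The elements of $X_s$ that are not spanned by the others form an independent set. Using the independence of the coordinates and $p\le q/48$, we get
$$\mathbb E\big[|X_s|-\mathrm{rank}(X_s)\big]\le\sum_{e\in F}p_e\,\mathbb P\big(e\in\mathrm{span}(X_s\setminus\{e\})\big)\le\mathbb E\sum_{e\in F\cap\,\mathrm{span}(X_s)}p_e\le\frac{\mathbb E|X_s|}{48}.$$
Integrating over $s$ bounds the expectation in (9) by $\frac1{48}\sum_e\mathbb E\,y_e^+\le\frac1{12}\sum_ep_ev_e$. Hence
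$$R\ge\frac1{12}\sum_{e\in F}p_ev_e\ge\frac1{1152}\sum_{e\in F}r_e .\qquad∎$$

**Lemma 4.3.** Let $a\ge0$ be a random vector with independent coordinates, with $\mathbb P(a_e\ge v)\le3G_e(v)$ for all $e$ and $v>0$. For every $y$, any max-weight base $\hat A$ for $y+a$ satisfies $\mathbb E\,\ell(y,\mathbf 1_{\hat A})\le C_1R$, where $C_1=4608$.

*Proof.* Fix a max-weight base $A$ for $y$, and write $w=y+a$. For a non-loop $e\notin A$, define
$$\tau_e=\max_{A'\not\ni e}w(A')-\max_{A'\ni e}w(A'\setminus\{e\}),\qquad P_e=(\tau_e-y_e)^+,$$
where $A'$ ranges over bases. The variable $P_e$ is independent of $a_e$. If $e\in\hat A$, then $w_e\ge\tau_e$, and so $a_e\ge P_e$.

By Brualdi's exchange theorem (1969), there is a bijection $\pi:\hat A\setminus A\to A\setminus\hat A$ such that every $\hat A-e+\pi(e)$ is a base. This base shows that $\tau_e\ge w_{\pi(e)}\ge y_{\pi(e)}$. Consequently,
$$\ell(y,\mathbf 1_{\hat A})=\sum_{e\in\hat A\setminus A}(y_{\pi(e)}-y_e)\le\sum_{e\in\hat A\setminus A}P_e .$$

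The numbers $q_e=\mathbb P(e\in\hat A)$ satisfy the hypothesis of Lemma 4.2. Fix $e\notin A$ with $q_e>0$, and split $\mathbb E[P_e\mathbf 1\{e\in\hat A\}]$ according to the value of $P_e>0$.

- If $G_e(P_e)\ge q_e$, then $P_e\le r_e/q_e$. This case contributes at most $r_e$.
- If $G_e(P_e)<q_e$, then $P_e\cdot\mathbb P(a_e\ge P_e\mid P_e)\le3P_eG_e(P_e)\le3r_e$. This case contributes at most $3r_e$.

The expected loss is therefore at most $4\sum_{e\notin A}r_e\le4608R$. ∎

Passing to the dual matroid and negating weights and errors preserves all regrets. So Lemma 4.3 also holds for $a\le0$ with $\mathbb P(a_e\le-v)\le3\,\mathbb P(\zeta_e\le-v)$.

*Proof of Theorem 4.1.* Let $a=\zeta^+$, $\hat x=c^\star(y+\zeta)$ and $x'=c^\star(y+2a)$. Then
$$\langle x'-\hat x,y\rangle=2\langle x'-\hat x,y+a\rangle-\langle x'-\hat x,y+2a\rangle\le2\,\ell(y+a,\hat x).$$
Therefore
$$\ell(y,\hat x)\le2\,\ell(y/2,x')+2\,\ell(y+a,\hat x).$$
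The base $x'$ is optimal for $y/2+a$, so the first term has mean at most $2C_1R$.

For the second term, condition on $a$. The coordinates of $-\zeta^-$ are then independent. Each is either zero or distributed as $\zeta_e$ conditioned on $\zeta_e\le0$, an event of probability at least $1/3$. Since $\hat x$ is optimal for $(y+a)-\zeta^-$, the dual form of Lemma 4.3 bounds the mean of the second term by $2C_1R$. Let $R\downarrow\mathrm{OPT}$. ∎

## 5 Lower Bounds

We now show that the logarithm in Theorem 3.3 is necessary. Throughout this section, $n$ is sufficiently large.

### 5.1 Error Construction

Let $\xi_1,\dots,\xi_n$ be independent copies of the error from the introduction, with $L=\sqrt n$. This law has density $f(s)=(1+s)^{-2}$ on $(0,L)$ and an atom at $L$. It satisfies
$$\mathbb E\,\xi_i=k=\ln(1+\sqrt n),\qquad\mathbb E\,\xi_i^2\le2L,\qquad\mathbb P(\xi_i\le1)=\tfrac12,\qquad\mathbb P(\xi_i\ge s)\le\tfrac1s .$$

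Consider choosing an arbitrary subset of $n$ items. The optimizer can overestimate its own value by about $nk$. The next lemma shows that a tailored rule both achieves and estimates the optimal value to within $O(n)$.

**Lemma 5.1.** There is a function $\Psi$ such that, for every $z\in\mathbb R^n$,
$$\mathbb E\Big|\Psi(z+\xi)-\sum_iz_i^+\Big|\le4n\qquad\text{and}\qquad\mathbb E\sum_i\big(z_i^+-z_i\mathbf 1\{z_i+\xi_i>0\}\big)\le n .$$

*Proof.* In the second sum, only coordinates with $z_i<0$ contribute. Each contributes $|z_i|\,\mathbb P(\xi_i>|z_i|)\le1$.

For the first claim, define
$$\phi(v)=\mathbb E\min(\xi_1,v),\qquad\psi(s)=s^+-k+\phi(s^-),\qquad\Psi(g)=\sum_i\psi(g_i).$$
Put $v=z_i^-$. Since $(z_i+\xi_i)^+=z_i^++\xi_i-\min(\xi_i,v)$, we have
$$z_i^+-\mathbb E\,\psi(z_i+\xi_i)=\phi(v)-\mathbb E\,\phi\big((v-\xi_i)^+\big).$$
The right side is nonnegative. As $\phi(v)\le v$, it is at most
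$$\phi(v)-\phi(v/2)+\phi(v)\,\mathbb P(\xi_i>v/2)\le1+2 .$$
Moreover, $\psi$ is $1$-Lipschitz, so $\Psi(z+\xi)$ has variance at most $2nL\le n^2$. Adding the bias and the standard deviation gives $4n$. ∎

### 5.2 Offsets for Matchings

**Theorem 5.2.** There is a bipartite graph with $m=5n$ edges, with independent bounded errors, for which max-weight perfect matching has $\mathrm{OPT}\le5n$, while $\mathrm{Reg}(c_t)\ge nk/24=\Omega(n\log n)$ for every offset $t$.

*Proof.* Take a cycle with consecutive edges $a_1,b_1,\dots,a_n,b_n$. Join the endpoints of each $a_i$ by an additional path with three edges. Edge $a_i$ has error $\xi_i$, and all other edges are predicted exactly.

One perfect matching, $M_0$, consists of all the $b_i$ and the middle edges of the paths. The others are the matchings $M_S$ for $S\subseteq[n]$. Here $M_S$ uses $a_i$ and the middle edge of path $i$ when $i\in S$, and the two outer edges of path $i$ otherwise.

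Relative to $M_\emptyset$, write the weight of $M_0$ as $z_0$ and that of $M_S$ as $\sum_{i\in S}z_i$. The adversary can choose $(z_0,\dots,z_n)$ freely. The predictions reveal $z_0$ and each $z_i+\xi_i$.

Consider the rule that picks $M_0$ if $z_0$ exceeds the estimate $\Psi$, and otherwise picks $M_S$ with $S=\{i:z_i+\xi_i>0\}$. By Lemma 5.1, its regret is at most $5n$.

An offset on the edges induces offsets $t_0,\dots,t_n$ on these quantities. Suppose that its regret $\rho$ is less than $nk/24$. We examine three instances.

1. Make $z_1,\dots,z_n$ very negative and set $z_0=t_0/2$. If $t_0\ne0$, the rule chooses wrongly between $M_0$ and $M_\emptyset$. Hence $|t_0|\le2\rho$.
2. Make $z_0$ very negative and set $z_i=t_i^+/2$. If $t_i>2$, item $i$ is omitted whenever $\xi_i\le1$. Hence $\rho\ge\sum_{i\ge1:\,t_i>2}t_i/4$, and $\sum_{i\ge1}t_i^+\le4\rho+2n$.
3. Set $z_1=\dots=z_n=0$ and $z_0=nk/4$. By Chebyshev's inequality, $\sum_i\xi_i\ge3nk/4$ with probability at least $1/2$. The first two instances give $|t_0|+\sum_{i\ge1}t_i^+<nk/2$ once $k\ge8$. So on this event the rule prefers $M_{[n]}$ to $M_0$, and it loses $nk/4$.

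The third instance gives $\rho\ge nk/8$, a contradiction. ∎

### 5.3 Black-Box Rules

A *black-box rule* is a randomized procedure that knows $\mathcal D$ and $\gamma$, but accesses $K$ only through adaptive calls to an optimizer. It must return a point of $K$, for every $K$ and every optimizer. Calls made during preprocessing are counted, and all other computation is free.

**Theorem 5.3.** Let $m=n$, with the errors of Section 5.1. For every black-box rule making at most $e^{\sqrt n}$ calls, there are a problem $K$ and an optimizer for which $\mathrm{OPT}=O(n)$ and the rule has regret $\Omega(n\log n)$.

*Proof.* Let $r=8n^{1/4}$, and let $K_0$ be the Minkowski sum of $[0,1]^n$ and the Euclidean ball of radius $r$. Its support function is
$$h_0(q)=\sum_iq_i^++r\|q\|_2 .$$
For $S\subseteq[n]$, let $K_S$ be the convex hull of $K_0$ and the point $x_S=2\cdot\mathbf 1_S$. Fix an optimizer for $K_0$. The optimizer for $K_S$ gives the same answer to a query $q$, unless $\langle x_S,q\rangle>h_0(q)$, in which case it returns $x_S$.

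*Every $K_S$ has $\mathrm{OPT}=O(n)$.* Note that $r\,\mathbb E\|\xi\|_2\le r\sqrt{2nL}\le12n$. Together with Lemma 5.1, this gives three facts.

- The quantity $\Psi(\gamma)+r\|\gamma\|_2$ estimates $h_0(y)$ with expected error at most $16n$.
- The quantity $2\sum_{i\in S}(\gamma_i-k)$ estimates $\langle x_S,y\rangle$ with expected error at most $2n$.
- The point $\mathbf 1_{\{i:\gamma_i>0\}}+r\gamma/\|\gamma\|_2$ of $K_0$ has expected value at least $h_0(y)-25n$. Here we use $\|y\|_2-\langle\gamma/\|\gamma\|_2,y\rangle\le2\|\xi\|_2$, taking any unit vector if $\gamma=0$.

Play this point or $x_S$, according to which estimate is larger. The regret is at most $43n$.

*The point $x_S$ is hard to find.* Put each $i$ in $S$ independently with probability $1/9$. For $i\in S$, let $y_i$ be an independent copy of $\xi_i$. For $i\notin S$, let $y_i=0$.

Given $i\in S$, the density of $\gamma_i$ at a point $s<L$ is
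$$\int_0^sf(u)f(s-u)\,du\le2f(s/2)\le8f(s).$$
Thus $\mathbb P(i\in S\mid\gamma)\le1/2$ whenever $\gamma_i<L$. Also, the events $i\in S$ remain independent given $\gamma$.

Let $U=\{i:\gamma_i\ge L\}$. Each index lies in $U$ independently, with probability at most $4/L$. So $|U|\le8\sqrt n$ with probability $1-o(1)$. Condition on such a $\gamma$, and fix a query $q\ne0$.

The coordinates in $U$ contribute at most $2\sqrt{|U|}\,\|q\|_2\le6n^{1/4}\|q\|_2$ to $\langle x_S,q\rangle$. The other coordinates contribute a sum of independent terms whose mean is at most $\sum_iq_i^+$. Hoeffding's inequality, with deviation $2n^{1/4}\|q\|_2$, gives
$$\mathbb P\big(\langle x_S,q\rangle>h_0(q)\mid\gamma\big)\le e^{-2\sqrt n}.$$
This bound is trivial for $q=0$.

Now also fix the internal randomness of the rule. Its queries when run on $K_0$ are then determined. By a union bound, with probability $1-o(1)$ they all receive the same answers on $K_S$. In that case the two runs coincide, and the output lies in $K_0$.

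*Missing $x_S$ is costly.* An output in $K_0$ loses at least
$$\langle x_S,y\rangle-h_0(y)=\sum_iy_i-r\|y\|_2 .$$
By Chebyshev's inequality, $\sum_iy_i\ge nk/10$ with probability $1-o(1)$. By Markov's inequality, $\|y\|_2^2\le3nL$ with probability at least $0.9$, and then $r\|y\|_2\le14n$.

The loss is always nonnegative, and we have shown that it is at least $nk/10-14n$ with probability at least $0.8$. Hence some fixed pair $(S,y)$ gives expected loss $\Omega(n\log n)$. ∎

## 6 Limitations

Theorems 3.3 and 5.3 determine the best ratio for black-box rules over all linear problems. For perfect matchings, our lower bound applies only to offsets. We do not know whether a polynomial-time rule that exploits the graph can achieve a constant ratio.

As in the model of Mahdian, Mao and Wang, the error law does not depend on the true weights. These weights range over all of $\mathbb R^m$. If they are known to lie in a bounded set, the minimax regret may be smaller, and Lemma 3.1 need not apply. Finally, we assume an exact optimizer, and our constants are large. Theorem 4.1 extends the scope of the known rank-one guarantee but does not improve its constant.

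## References

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

Azizzadenesheli, K., Dang, T., Mehta, A., Psomas, A., and Zhang, Q. Reward selection with noisy observations. arXiv preprint, 2023.

Brualdi, R. A. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1969.

Chawla, S., Hartline, J., Malec, D., and Sivan, B. Multi-parameter mechanism design and sequential posted pricing. *STOC*, 2010.

Chekuri, C., Vondrák, J., and Zenklusen, R. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

Colini Baldeschi, R., Di Gregorio, S., Fioravanti, S., Fusco, F., Guy, I., Haimovich, D., Leonardi, S., Linder, F., Perini, L., Russo, M., Sirin, C., and Tax, N. Multicalibration yields better matchings. arXiv:2511.11413, 2025.

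Dunagan, J. and Vempala, S. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 2004.

Elekes, G. A geometric inequality and the complexity of computing volume. *Discrete & Computational Geometry*, 1986.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. Omnipredictors. *ITCS*, 2022.

Gopalan, P., Hu, L., Kim, M. P., Reingold, O., and Wieder, U. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

Mahdian, M., Mao, J., and Wang, K. Regret minimization with noisy observations. *EC*, 2023.

Manski, C. F. Statistical treatment rules for heterogeneous populations. *Econometrica*, 2004.

Smith, J. E. and Winkler, R. L. The optimizer's curse: skepticism and postdecision surprise in decision analysis. *Management Science*, 2006.

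Stein, E. M. and Weiss, N. J. On the convergence of Poisson integrals. *Transactions of the American Mathematical Society*, 1969.

Stoye, J. Minimax regret treatment choice with finite samples. *Journal of Econometrics*, 2009.

Talagrand, M. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.

Zhao, S., Kim, M. P., Sahoo, R., Ma, T., and Ermon, S. Calibrating predictions to decisions: a novel approach to multi-class calibration. *NeurIPS*, 2021.
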